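# Identifying Equal-Variance Linear Causal Models with Latent Variables via the Signs of a Cholesky Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal noise variances identify a linear causal model when all variables are observed. When some are latent, Cai, Li, Sun and Li proposed to detect them from the Cholesky pivots of the covariance matrix and to search for a sparse graph. The pivots, however, give only the squares of the latent loadings. We ask when the graph forces their signs, and we use the answer to decide identifiability. We treat all graphs whose latent nodes are non-adjacent and have disjoint sets of children, which includes every model with one latent variable. For these graphs, three simple conditions are necessary and sufficient for the true graph to be, at almost all weights, the unique sparsest graph that fits the covariance matrix. The competing graphs are unrestricted. For example, under a confounder that acts on all variables, a single missing edge can identify the entire graph. We also determine the equivalence classes within the family. The common variance is taken as known, and the identifiability criterion remains valid without this knowledge if two observed variables are unconfounded.

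## 1 Introduction

Causal graphs are usually learned from data in which some relevant variables were never recorded. A hidden variable can imitate an edge between observed variables, so many graphs fit the same covariance matrix. It is customary to prefer the one with the fewest edges. This paper studies when that choice returns the true graph.

Without latent variables, a linear Gaussian model determines its directed acyclic graph (DAG) up to Markov equivalence (Verma and Pearl, 1990; Chickering, 1995). Equal noise variances remove the remaining ambiguity (Peters and Bühlmann, 2014) and lead to fast algorithms (Ghoshal and Honorio, 2018; Chen et al., 2019). Wu and Drton (2023) describe the equivalence classes when variances are equal within prescribed groups.

With latent variables, exact structural criteria are available for non-Gaussian or heterogeneous noise (Adams et al., 2021; Dai et al., 2026). Less is known about a single covariance matrix. Leung et al. (2016) and Barber et al. (2022) identify the weights of a given graph. Frot et al. (2019) and Yu and Honorio (2026) recover structure among the observed variables under sparsity and incoherence conditions. Asiaee et al. (2026) show that the sparsest mixed graphs fitting a generic bow-free model are algebraically equivalent to it.

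The closest work is Cai et al. (2023). They observe that hiding a node changes the Cholesky factor by a rank-one update. Their algorithm CDCF$^+$ assumes equal variances, inserts a latent node where a pivot is too large, and chooses its edges with a sparsity penalty. They leave open when the output is the true graph. Their convergence argument reconstructs the update vector from the pivots. This determines each entry only up to sign, and different signs can give different graphs. Our starting point is to find out which sign changes a graph tolerates.

**Contributions:** We consider graphs whose latent nodes are non-adjacent and share no children. Latent nodes may have observed parents, and their children may be joined by arbitrary edges.

1. We show that the signs can change exactly at certain *cuts* of the set of children of a latent node.
2. We give a necessary and sufficient graphical criterion for the true graph to be generically the unique sparsest fit among all DAGs, with any number and arrangement of latent nodes (Theorem 2.1). To our knowledge, no such criterion was known under equal variances, even for one latent variable.
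3. We show that equivalence within the family is generated by three local moves (Theorem 3.1).

**Organization.** Section 2 studies the signs and states the criterion. Section 3 describes the equivalence classes, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

**Notations.** The observed nodes are $1,\dots,q$, and $p$ is the total number of nodes. The sets of parents and children are $\mathrm{Pa}(\cdot)$ and $\mathrm{Ch}(\cdot)$. For a latent node $h$ we put $C_h=\mathrm{Ch}(h)$. For observed nodes, $a\Rightarrow k$ means that there is a directed path from $a$ to $k$ whose interior nodes, if any, are latent. The vector $w_A$ is obtained from $w$ by setting the entries outside $A$ to zero.

## 2 Identifying Latent Variables via Cholesky Factorization

### 2.1 Preliminaries and Assumptions

A *graph* $\mathcal G$ is a DAG on the observed nodes and finitely many latent nodes, with edge set $E$ and no isolated latent node. Graphs that differ only in the names of the latent nodes are regarded as equal. The model is

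$$X_y=\sum_{x\to y}W_{xy}X_x+N_y\qquad\text{for every node } y. \tag{1}$$

**A1** The noise variables are centered and uncorrelated, with a common known variance, which we scale to $1$.

This is the setting of Cai et al. (2023, Section 3). An unknown variance is treated in Theorem 2.3.

Let $\Sigma_{\mathcal G}(W)$ be the covariance matrix of the observed variables, and let $\mathcal M(\mathcal G)=\{\Sigma_{\mathcal G}(W):W\in\mathbb R^E\}$. The real polynomials vanishing on $\mathcal M(\mathcal G)$ form a prime ideal $\mathcal I(\mathcal G)$. Its dimension $\dim\mathcal G$ is the transcendence degree of the field generated by the entries of $\Sigma_{\mathcal G}(W)$, so $\dim\mathcal G\le|E|$. Two graphs are *equivalent* if their ideals are equal, as in van Ommen and Mooij (2017).

We call $\mathcal G$ *identifiable* if, for Lebesgue-almost every $W$, it is the only graph with at most $|E|$ edges whose model contains $\Sigma_{\mathcal G}(W)$.

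A graph is *separated* if it satisfies the next assumption. In this section it is imposed on the true graph only.

**A2** Every latent node has a child, no two latent nodes are adjacent, and no two have a common child.

In a separated graph, an observed node is *confounded* if it has a latent parent. Distinct children of the same latent node are *siblings*. A confounded node without siblings is *lone*.

**Cuts and blocks.** Let $i,k\in C_h$. We say that $k$ *covers* $i$ if

- $i\to k$ is an edge, and
- every observed node that is a parent of exactly one of $h$ and $i$ is a parent of $k$.

A *cut* of $h$ is a partition $(A,A')$ of $C_h$ into nonempty sets such that every node of $A'$ covers every node of $A$. Two children of $h$ belong to the same *block* if no cut separates them. In any topological order, $A$ is an initial segment of $C_h$, so the blocks are intervals of $C_h$.

### 2.2 The Effects of the Signs

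Let $\mathcal G$ be separated, and number the observed nodes so that $a\Rightarrow k$ implies $a<k$. For $k\in C_h$ put $w_k=W_{hk}$ and $B_{ak}=W_{ak}+W_{ah}w_k$. For unconfounded $k$ put $w_k=0$ and $B_{ak}=W_{ak}$. Eliminating the latent variables gives

$$\Sigma=(I-B)^{-\mathrm T}\,\Omega(w)\,(I-B)^{-1},\qquad \Omega(w)=I+\sum_h w_{C_h}w_{C_h}^{\mathrm T}. \tag{2}$$

The missing edges of $\mathcal G$ impose the constraints

$$\begin{aligned}&B_{ak}=0&&\text{unless } a\Rightarrow k,\\ &B_{ai}w_k=B_{ak}w_i&&\text{if } a\to h \text{ and } i,k\in C_h\setminus\mathrm{Ch}(a).\end{aligned} \tag{3}$$

Write a positive definite matrix as $\Sigma=U^{\mathrm T}\mathrm{diag}(d_1,\dots,d_q)U$, with $U$ unit upper triangular. The pivot $d_k$ is the residual variance in the linear regression of $X_k$ on $X_1,\dots,X_{k-1}$. The coefficient of $X_a$ in this regression is $-[U^{-1}]_{ak}$. For $k\in C_h$ define

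$$t_k=\prod_{l\in C_h,\ l\le k}d_l,\qquad t_k^-=t_k/d_k,\qquad \omega_k=t_k-t_k^-=t_k^-(d_k-1), \tag{4}$$

and put $\omega_k=0$ for unconfounded $k$. These are rational functions of $\Sigma$. Let $L(w)$ be the unit upper triangular matrix with entries $w_iw_k/t_i$ for siblings $i<k$, and with all other off-diagonal entries zero.

**Proposition 1.** *Let $\mathcal G$ be separated.*

**(a)** *Let $\Sigma$ be positive definite, with $d_k=1$ for all unconfounded $k$. Then (2) holds for every complex pair $(w,B)$ such that*

$$w_k^2=\omega_k\quad(1\le k\le q),\qquad B=I-U^{-1}L(w). \tag{5}$$

**(b)** *If $\Sigma=\Sigma_{\mathcal G}(W)$, the true pair $(w,B)$ satisfies (5).*

**(c)** *If $i$ and $k$ belong to the same block, then $w_iw_k$ is a rational function of $\Sigma_{\mathcal G}(W)$.*

Parts (a) and (b) restate the classical rank-one update (Gill et al., 1974; Cai et al., 2023, Proposition 1). They show that every choice of signs fits $\Sigma$. Part (c) says that the graph forces the relative signs within a block. Proposition 2 will show that it forces no others.

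### 2.3 Exact Recovery

The Markov blanket of a latent node $h$ in a separated graph is

$$\mathrm{Mb}(h)=C_h\cup\{a: a\Rightarrow i\text{ for some } i\in C_h\}.$$

**Theorem 2.1 (Exact recovery of the graph).** *Assume A1. A separated graph $\mathcal G$ is identifiable if and only if the following conditions hold.*

- **R1** *For every latent $h$ and observed $a$, at least two nodes of $\{h\}\cup C_h$ are not children of $a$.*
- **R2** *No latent node has a cut.*
- **R3** *There are no distinct latent nodes $h,h'$ with $\mathrm{Mb}(h)\subseteq\mathrm{Pa}(h')$.*

*Under these conditions, for almost every $W$, the matrix $\Sigma_{\mathcal G}(W)$ has positive distance from the model of every other graph with at most $|E|$ edges. It also determines $W$ up to the sign of each latent variable.*

With one latent node, R3 is vacuous. If that node acts on everything, the criterion simplifies further.

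**Corollary 2.2.** *Let $\mathcal G$ have one latent node, which is a parent of all observed nodes. Then $\mathcal G$ is identifiable if and only if there is no partition of the observed nodes into nonempty sets $A,A'$ with all edges from $A$ to $A'$ present.*

**Theorem 2.3 (Unknown variance).** *Let $\mathcal G$ be separated, with at least two unconfounded observed nodes. Then Theorem 2.1 remains true when every competing graph may choose its own common noise variance.*

**Remark 1.** The signs enter the proof as follows. By Proposition 1(c), the product $\omega_i\omega_k$ is a perfect square when $i$ and $k$ share a block. It must then be a perfect square in the weights of any equivalent graph, however that graph arranges its latent nodes. This forces the causal order and a common latent parent for the block.

### 2.4 Algorithm

Proposition 1 replaces continuous optimization by a finite search. Given an exact covariance matrix $\Sigma$, proceed as follows.

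- **S1** List the orderings in which all pivots are at least $1$.
- **S2** For each ordering, list the partitions of $\{k:d_k>1\}$ into sets $C_h$ and the sign choices in (5). Compute $w$ and $B$.
- **S3** For each $a$ and $h$, write $B_{ak}=W_{ak}+W_{ah}w_k$, $k\in C_h$, with as few nonzero weights as possible. It suffices to try $W_{ah}=0$ and, if $a$ precedes $C_h$, the ratios $B_{ak}/w_k$. For unconfounded $k$, put $W_{ak}=B_{ak}$.
- **S4** Return a candidate with the fewest edges.

Every candidate fits $\Sigma$. The true ordering, partition and signs produce one with at most $|E|$ edges. Hence, under A1, A2 and R1–R3, the output is $\mathcal G$ for almost every $W$.

**Time Complexity.** Conditions R1–R3 can be checked in time $O(p^3)$. The search is exhaustive: restricted to one latent node, it examines at most $q!\,2^q$ candidates.

**Convergence.** Suppose the noise has finite fourth moments. From $n$ independent samples, select a sparsest graph whose model lies within distance $n^{-1/4}$ of the sample covariance matrix. The sampling error is $O_P(n^{-1/2})$. By the positive distance in Theorem 2.1, this rule selects an identifiable separated $\mathcal G$ with probability tending to one, for almost every $W$.

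## 3 Equivalent Causal Models with Latent Variables

### 3.1 Two Reductions

Consider the following moves on a separated graph.

- **M1** If $a\to h$ and at most one node of $C_h$ is not a child of $a$, delete $a\to h$ and make $a$ a parent of all of $C_h$.
- **M2** If $(A,A')$ is a cut of $h$, replace $h$ by latent nodes $h_1,h_2$ with children $A,A'$, respectively. A parent of $h$ becomes a parent of $h_2$ if it is a parent of all of $A$, and of $h_1$ otherwise.

**Proposition 2.** *Both moves produce an equivalent separated graph. Move M1 preserves the covariance matrices obtained with nonzero loadings. Move M2 preserves $\mathcal M(\mathcal G)$ and the number of edges. Moreover, at a cut $(A,A')$ the sign of $w_{A'}$ can be reversed without changing $\mathcal G$, the other loadings or $\Sigma$.*

Move M2 increases the number of latent nodes, which is at most $q$, and preserves the number of edges into them. Move M1 decreases the latter number. So repeated moves end in a *reduced* graph, to which neither move applies.

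### 3.2 Equivalence Classes

In a reduced graph, the latent parent of a lone node has no parents. Let $\mathcal G^\circ$ be the DAG obtained by deleting these latent nodes.

**Theorem 3.1 (Equivalence).** *For reduced graphs $\mathcal G$ and $\mathcal G'$, the following statements are equivalent.*

**(a)** *The graphs are equivalent.*

**(b)** *After renaming, each latent node has the same parents and children in both graphs. The DAGs $\mathcal G^\circ$ and $\mathcal G'^\circ$ have the same skeleton and v-structures, and every edge on which they disagree joins two lone nodes.*

**(c)** *The graph $\mathcal G'$ is obtained from $\mathcal G$ by a sequence of the following moves.*

- **M3** *Reverse an edge $i\to k$ between lone nodes whose other observed parents are the same.*

*If these statements hold, then $\Sigma_{\mathcal G}(W)\in\mathcal M(\mathcal G')$ for a nonempty open set of weights $W$.*

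Thus M1–M3 and their inverses generate equivalence of separated graphs. The special case with no latent nodes is the generic form of the theorem of Peters and Bühlmann. The special case in which all observed nodes are lone is Markov equivalence. The new phenomenon is that having a sibling in a reduced graph fixes the direction of every edge at a node. Sharing a variance with another node has the same effect in the fully observed models of Wu and Drton (2023, Theorem 4.1).

## 4 Examples

Table 1 applies Theorem 2.1 to small graphs.

**Table 1.** Identifiability under A1. The nodes $h,h'$ are latent.

| Edges | Identifiable | Condition violated |
|---|---|---|
| $h\to\{1,2\}$ | yes | none |
| $h\to\{1,2\}$, $1\to2$ | no | R2 |
| $h\to\{2,3\}$, $1\to2\to3$ | yes | none |
| $1\to h\to\{2,3\}$, $2\to3$ | yes | none |
| $1\to h\to\{2,3\}$, $1\to2$ | no | R1 |
| $h\to\{1,2\}$, $\{1,2\}\to h'\to\{3,4\}$ | no | R3 |

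**Comparison with non-Gaussian noise.** In the third row, $\mathrm{Ch}(h)\subseteq\mathrm{Ch}(2)\cup\{2\}$. This violates the strong non-redundancy condition, which Adams et al. (2021) show to be necessary in their setting. So equal variances identify some latent structures that non-Gaussianity does not.

**One missing edge.** Let $h$ be a parent of all $q\ge2$ observed nodes, and include every edge $i\to k$ with $i<k$. By Corollary 2.2 this graph is not identifiable. Now delete the single edge $1\to q$. A partition as in the corollary would have $1\in A$ and $q\in A'$, so none exists. The ordering, the latent node and all $q(q+1)/2-1$ edges are then identified from the $q(q+1)/2$ entries of $\Sigma$.

**Unknown variance.** One unconfounded node does not suffice in Theorem 2.3. The graph $h\to1\to2$ satisfies R1–R3. But if $w_1\ne0$ and $W_{12}$ is small, then $\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}>\Sigma_{22}$. Hence $2\to1\leftarrow h$ fits the same matrix with common variance $\Sigma_{22}$.

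## 5 Conclusion

The Cholesky pivots determine latent loadings up to sign, and the graph fixes the relative signs except across cuts. For separated graphs this yields an exact criterion for identifiability against arbitrary competitors, and a full description of equivalence within the family. The results concern generic weights and the number of edges. They do not assert that the $\ell_1$-penalized iteration of CDCF$^+$ finds the sparsest graph. Efficient recovery, true graphs outside A2, and an unknown variance with fewer than two unconfounded nodes are not settled here.

## Appendix A. Proofs

Three ingredients are borrowed. Passing from a sparsest fit to equal ideals by counting dimensions is standard; see Asiaee et al. (2026, Theorem 3) and the references there. Testing a conditional variance on a single path appears in Wu and Drton (2023, Theorem 3.2). Comparing models by expansion at the identity matrix is in the spirit of Evans (2020).

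We use the fact that nested prime ideals of the same dimension are equal. To *keep* some edges means to give them weight $1$, unless another weight is named, and to give all other edges weight $0$. An observed node is *idle* in $\Sigma$ if its row is the corresponding row of the identity matrix.

### A.1 Proof of Proposition 1

**(a), (b).** All indices in the sums below lie in one set $C_h$. The equations $w_k^2=\omega_k$ say that $t_k=1+\sum_{l\le k}w_l^2$. Therefore

$$\frac{d_jw_j^2}{t_j^2}=\frac{w_j^2}{t_j^-t_j}=\frac1{t_j^-}-\frac1{t_j}.$$

Let $D=\mathrm{diag}(d_k)$ and $L=L(w)$. For siblings $i<k$, telescoping gives

$$[L^{\mathrm T}DL]_{ik}=w_iw_k\Big(1-\frac1{t_i^-}\Big)+\frac{w_iw_k}{t_i^-}=w_iw_k,\qquad [L^{\mathrm T}DL]_{kk}=w_k^2\Big(1-\frac1{t_k^-}\Big)+d_k=1+w_k^2.$$

So $\Omega(w)=L^{\mathrm T}DL$, which proves (a). The same telescoping gives $[L^{-1}]_{ik}=-w_iw_k/t_k^-$.

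For (b), define $t_k$, $D$ and $L$ from the true $w$. The matrix $L(I-B)^{-1}$ is unit upper triangular. By uniqueness of the factorization it equals $U$, and $D$ contains the pivots of $\Sigma$.

**(c).** Treat the weights as indeterminates, and let $K\subseteq\mathbb R(W)$ be the field generated over $\mathbb R$ by the entries of $\Sigma_{\mathcal G}(W)$. Since $w_k^2\in K$, the extension $K(w)/K$ is Galois. It contains the entries of $B$ by (5).

An automorphism over $K$ sends $w_k$ to $\tilde w_k=s_kw_k$, with $s_k=\pm1$. It sends $B$ to

$$\tilde B=I-(I-B)M,\qquad M=L(w)^{-1}L(\tilde w).$$

The pair $(\tilde w,\tilde B)$ satisfies (3) identically in $W$. It suffices to show that $s$ is constant on blocks, since $w_iw_k$ is then fixed by the Galois group.

Off-diagonal entries of $M$ vanish except between siblings. Fix $h$. Let $j^+$ be the child of $h$ that follows $j$, let $s_*$ be the sign of the first child, and put

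$$\varphi_k=\sum_{j\in C_h,\ j<k}\frac{s_j-s_{j^+}}{t_j}.$$

For $i<k$ in $C_h$,

$$M_{ik}=s_kw_iw_k\Big[\frac{s_i}{t_i}-\frac{s_k}{t_k^-}-\sum_{i<j<k}s_j\Big(\frac1{t_j^-}-\frac1{t_j}\Big)\Big]=s_kw_iw_k(\varphi_k-\varphi_i).$$

Exchanging the order of summation then gives

$$\sum_{i\in C_h}w_iM_{ik}=w_k+s_kw_k\sum_{j<k}(s_j-s_{j^+})\frac{t_j-1}{t_j}=\tilde w_k(s_*-\varphi_k). \tag{6}$$

Suppose $s_j\ne s_{j^+}$, and let $i\le j<k$ be children of $h$. The $t_l$ are algebraically independent, so $\varphi_i\ne\varphi_k$ and $M_{ik}\neq0$. We show that $k$ covers $i$. In each of the following tests, $w$ stays indeterminate and all weights not mentioned are zero.

- With $B=0$ we have $\tilde B_{ik}=-M_{ik}\ne0$. So $i\Rightarrow k$. Since $i$ is not a parent of $h$, this means $i\to k$.
- Let $a$ be an observed parent of $i$ but not of $h$. Retaining $W_{ai}$ gives $\tilde B_{ak}=-M_{ak}+W_{ai}M_{ik}\ne0$. So $a\to k$.
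- Let $a$ be a parent of $h$ but not of $i$. Retaining $W_{ah}$ gives $\tilde B_{al}=W_{ah}\tilde w_l(s_*-\varphi_l)$ for $l\in C_h$, by (6). If $a$ were not a parent of $k$, (3) would give $\varphi_i=\varphi_k$. So $a\to k$.

Thus $h$ has a cut between $j$ and $j^+$, and $s$ is constant on blocks. ∎

### A.2 Four Lemmas

**Lemma A.1.** *Let $\mathcal G$ be separated, and let $\Sigma$ be a positive definite matrix at which $\mathcal I(\mathcal G)$ vanishes. Then some complex pair $(w,B)$ satisfies (2), (3) and (5). For an idle node $j$, we have $w_j=0$, and row and column $j$ of $B$ vanish.*

*Proof.* The identities $d_k=1$ for unconfounded $k$ hold on $\mathcal M(\mathcal G)$, hence at $\Sigma$.

Substitute $B=I-U^{-1}L(w)$ in (3). This gives equations $f_r(w)=0$ that are polynomial in $w$. Their coefficients are rational in $\Sigma$, with products of leading principal minors as denominators. With new indeterminates $\lambda_r$, form

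$$\prod_{s\in\{\pm1\}^q}\ \sum_r\lambda_rf_r(s_1w_1,\dots,s_qw_q).$$

The product is even in each $w_k$, so we may replace $w_k^2$ by $\omega_k$. Its coefficients in $\lambda$ become rational functions of $\Sigma$ with denominators of the same kind. They vanish on $\mathcal M(\mathcal G)$ by Proposition 1(b), and therefore at $\Sigma$.

So one factor is the zero linear form, and the corresponding signs satisfy (3). Proposition 1(a) gives (2). For idle $j$ we have $d_j=1$, so $w_j=0$. Row and column $j$ of both $U$ and $L(w)$ are then those of the identity. ∎

**Lemma A.2.** *Let $\mathcal G$ be separated, and let $\mathcal G'$ be any graph with $\mathcal I(\mathcal G)\subseteq\mathcal I(\mathcal G')$.*

**(a)** *If $a\Rightarrow k$ in $\mathcal G'$, then $a\Rightarrow k$ or $k\Rightarrow a$ in $\mathcal G$.*

**(b)** *Suppose that in $\mathcal G$ we have $a\to h$ and distinct nodes $i,k\in C_h\setminus\mathrm{Ch}(a)$. If $k$ has a latent parent in $\mathcal G'$, then $a\to i$ is not an edge of $\mathcal G'$.*

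*Proof.* Lemma A.1 applies to every matrix in $\mathcal M(\mathcal G')$.

(a) Keep a path witnessing $a\Rightarrow k$ in $\mathcal G'$. Then $\Sigma_{aa}=\Sigma_{ak}=1$, and all nodes other than $a,k$ are idle. If neither relation holds in $\mathcal G$, then $B=0$ and $\Sigma=\Omega(w)$. This gives $w_a=0$ and then $\Sigma_{ak}=0$, a contradiction.

(b) Otherwise keep $a\to i$ and one edge from a latent node into $k$. Since $a<i$, all pivots equal $1$ except $d_k=2$. So $w_k$ is the only nonzero entry of $w$, and $L(w)=I$ and $B_{ai}=1$. This contradicts $B_{ai}w_k=B_{ak}w_i$. ∎

Fix a numbering of the observed nodes, not necessarily topological for $\mathcal G'$. A parent of $k$ in $\mathcal G'$ is an *outside parent* if it is latent or has a larger number than $k$.

**Lemma A.3.** *Regard $d_k$ as a function of the weights $W$ of an arbitrary graph $\mathcal G'$.*

**(a)** *We have $d_k=1+Q_k+O(\|W\|^3)$, where*

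$$Q_k=\sum_{x\text{ outside parent of }k}W_{xk}^2-\sum_{j<k,\ k\to j}W_{kj}^2.$$

**(b)** *If $k$ has no outside parent, then $d_k\le1$. Equality holds if, in addition, no descendant of $k$ precedes $k$.*

**(c)** *Keeping only a directed path from $k$ to an observed node $j<k$, with any nonzero weights, gives $d_k<1$.*

*Proof.* (a) Let $T=(I-W)^{-1}$ and $S=\{1,\dots,k\}$. The Cauchy–Binet formula gives

$$\det\Sigma_{S,S}=\sum_{|S'|=k}(\det T_{S',S})^2,$$

where $S'$ ranges over sets of nodes of $\mathcal G'$. By acyclicity, $\det T_{S,S}=1$. If $S'$ replaces $y\in S$ by $x\notin S$, the minor is $\pm W_{xy}+O(\|W\|^2)$. All other minors are $O(\|W\|^2)$. Hence

$$\det\Sigma_{S,S}=1+\sum_{x\notin S,\ y\in S}W_{xy}^2+O(\|W\|^3).$$

The pivot $d_k$ is the ratio of two consecutive determinants of this form.

(b) The noise $N_k$ equals $X_k$ minus a combination of earlier variables, so $d_k\le1$. Under the additional hypothesis, $N_k$ is uncorrelated with all earlier variables and is therefore the regression residual.

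(c) Here $X_k$ has variance $1$ and is correlated with $X_j$. ∎

The next lemma is the central step.

**Lemma A.4.** *Let $\mathcal G$ be separated and numbered as in Section 2.2. Let $\mathcal G'$ be any equivalent graph in which every confounded node of $\mathcal G$ has an outside parent. Below, blocks and confounding refer to $\mathcal G$. Weights, parents and descendants refer to $\mathcal G'$.*

**(a)** *If $i,k$ share a block, then $\omega_i\omega_k$ is the square of a rational function of the weights. This remains true after any of the weights are replaced by real constants.*

**(b)** *An unconfounded node has no outside parent. Each node in a block of size at least two has exactly one. If these parents are latent for all nodes of the block, they coincide.*

**(c)** *If $k$ is unconfounded or lies in a block of size at least two, then no descendant of $k$ precedes $k$.*

*Proof.* Let $\mathcal R$ be the ring of rational functions of the weights that can be written with a denominator having no real zero. It is a localization of a polynomial ring, hence a unique factorization domain. In particular, an element of $\mathcal R$ that is a square in the fraction field is a square in $\mathcal R$. Since $\Sigma_{\mathcal G'}$ is always positive definite, all $d_k$ and $\omega_k$ lie in $\mathcal R$.

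Equality of the ideals gives an isomorphism between the fields generated by the entries of $\Sigma_{\mathcal G}$ and of $\Sigma_{\mathcal G'}$, matching corresponding entries. By Proposition 1(c), $\omega_i\omega_k=(w_iw_k)^2$ is a square in the first field. It is therefore a square in $\mathcal R$. Real substitutions are defined on all of $\mathcal R$, so (a) follows.

If $k$ is unconfounded, then $d_k=1$ on $\mathcal M(\mathcal G')$. Lemma A.3(a) and (c) give both assertions about $k$.

Now let $i\ne k$ share a block. By (4), $\omega_k=Q_k+O(\|W\|^3)$. By hypothesis $Q_k$ has a positive term. The same holds for $i$. By (a) and unique factorization,

$$\omega_i=fu_i^2,\qquad\omega_k=fu_k^2\qquad\text{with } f,u_i,u_k\in\mathcal R.$$

Both left sides vanish to order exactly two at the origin. If $f(0)=0$, then $u_i(0)$ and $u_k(0)$ are nonzero, and $Q_i$ is a positive multiple of $Q_k$. This is impossible: the positive terms of $Q_i$ belong to edges into $i$, and those of $Q_k$ belong to edges into $k$.

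Hence $f(0)\ne0$, and $Q_k$ is $f(0)$ times the square of a linear form. Since $Q_k$ is diagonal and has a positive term, it has exactly one term and $f(0)>0$. Thus $k$ has exactly one outside parent. Moreover $\omega_k\ge0$, and so $d_k\ge1$, for all small real weights. Lemma A.3(c) now proves (c).

Finally, suppose that $i<k$ in one block have different latent parents. Keep the two edges from these parents, with weights $x$ and $y$. Then $\omega_i=x^2$ and $\omega_k=(1+x^2)y^2$. Their product is not a square, contrary to (a). ∎

### A.3 Proof of Proposition 2

For fixed $w$, the attainable rows $(B_{ak})_{k\in C_h}$ form a linear space $V_a$. It is spanned by the coordinate vectors of the children of $a$ in $C_h$, together with $w_{C_h}$ if $a\to h$.

**Move M1.** When the loadings are nonzero, $V_a=\mathbb R^{C_h}$ both before and after the move. Any new edge shortcuts an old path, so the graph stays acyclic. Nonzero loadings are dense, so the ideals agree.

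**Move M2.** The number of edges is unchanged. A directed cycle in the new graph would give a closed directed walk in the old one, so the new graph is acyclic.

Put $\varepsilon_k=X_k-\sum_aB_{ak}X_a$, which equals $w_kN_h+N_k$ for $k\in C_h$. For any $A\subseteq C_h$, let $t=1+\|w_A\|^2$. Regressing $N_h$ on $(\varepsilon_i)_{i\in A}$ gives

$$N_h=\sum_ac_aX_a+\eta,\qquad c_a=\frac1t\sum_{i\in A}w_i(\delta_{ai}-B_{ai}). \tag{7}$$

The residual $\eta$ has variance $1/t$. It is a combination of $N_h$ and the $N_i$ with $i\in A$, and it is uncorrelated with $\varepsilon_i$ for $i\in A$.

Let $(A,A')$ be a cut. Substitute (7) in the equations of the nodes $k\in A'$. The same $\Sigma$ then takes the form (2), with separate latent nodes for $A$ and $A'$, after the replacements

$$B_{ak}\mapsto B_{ak}+c_aw_k,\qquad w_k\mapsto w_k/\sqrt t\qquad(k\in A'). \tag{8}$$

This map is invertible, because $c$ and $t$ depend only on entries that it leaves fixed. It remains to check that $V_a$ is the same in both graphs, and that it contains $w_{A'}$ whenever $c_a\ne0$.

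- Suppose $a\notin\mathrm{Pa}(h)$. Then $V_a$ is unchanged. If $c_a\ne0$, then $a$ lies in $A$ or is a parent of a node of $A$. By covering, $a$ is a parent of all of $A'$.
- Suppose $a\in\mathrm{Pa}(h)$. By covering, $a$ is a parent of all of $A$ or of all of $A'$. In both graphs, $V_a$ is then spanned by $w_A$, $w_{A'}$ and the coordinate vectors of the children of $a$.

So (8) is a bijection between the attainable pairs $(w,B)$, and the models are equal. For the last assertion, apply (8), change the sign of the latent variable $h_2$, and apply the inverse of (8). ∎

### A.4 Proof of Theorem 2.1 and Corollary 2.2

**Necessity.** Suppose R1 fails for $a$ and $h$. Then $a$ is a parent of $h$ or of all of $C_h$, so it is not a descendant of $h$. Redraw the edges from $a$ into $\{h\}\cup C_h$ so that exactly one of these nodes is omitted. Every choice is acyclic, has at most $|E|$ edges, and gives $V_a=\mathbb R^{C_h}$ for nonzero loadings. Some choice differs from $\mathcal G$.

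If R2 fails, M2 gives a different graph with the same model and the same number of edges.

Suppose R3 fails for $h,h'$. Let $i$ be the last child of $h$. Replace $i\to h'$ by an edge $h\to h'$ of weight $x$. This shortcuts a path, so the new graph is acyclic.

By (7) with $A=C_h$, we have $X_h=\sum_ab_aX_a+\eta$, where $b_a=W_{ah}+c_a$. The vector $b$ is supported on $\mathrm{Mb}(h)$, and $b_i=w_i/t$. Put $\rho=\sqrt{1+x^2/t}$. Whenever $|W_{ih'}|<|w_i|/\sqrt t$, we can choose $x$ with $xb_i/\rho=W_{ih'}$.

Give each remaining edge $a\to h'$ the weight $\rho W_{ah'}-xb_a$, and divide the loadings of $h'$ by $\rho$. In the new graph,

$$X_{h'}/\rho=\sum_aW_{ah'}X_a+(x\eta+N_{h'})/\rho.$$

The last term has variance $1$. It is uncorrelated with $\varepsilon_k$ for $k\notin C_{h'}$, and with $N_k$ for $k\in C_{h'}$. So the new graph fits $\Sigma_{\mathcal G}(W)$ for a nonempty open set of $W$.

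**Sufficiency.** Assume R1–R3. By R2, the blocks are the sets $C_h$. By R1, lone nodes have no observed ancestors, and we number them first. Condition R1 also gives

$$a\Rightarrow k\ \text{ for all } k\in C_h\quad\text{if and only if}\quad a\to h. \tag{9}$$

If $a\to h$, then $W_{ah}=B_{ak}/w_k$ for any $k$ in the nonempty set $C_h\setminus\mathrm{Ch}(a)$. So all weights are rational functions of $(w,B)$. By Proposition 1, $\dim\mathcal G=|E|$, and for almost every $W$ the covariance matrix determines $W$ up to one sign for each latent node.

There are finitely many graphs with at most $|E|$ edges. Let $\mathcal G'$ be one of them, with edge set $E'$. Suppose that $\Sigma_{\mathcal G}(W)$ lies in the Euclidean closure of $\mathcal M(\mathcal G')$ for a set of $W$ of positive measure. It suffices to prove that $\mathcal G'=\mathcal G$.

**Step 1: the ordering.** A polynomial in $W$ that vanishes on a set of positive measure is zero. Hence $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$. Since $\dim\mathcal G'\le|E|=\dim\mathcal G$, the graphs are equivalent.

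Some $W$ in the set has nonzero loadings, so that $d_k>1$ for all confounded $k$. By continuity and Lemma A.3(b), each confounded node has an outside parent in $\mathcal G'$. Thus Lemma A.4 applies.

Two lone nodes are uncorrelated throughout $\mathcal M(\mathcal G)$, hence throughout $\mathcal M(\mathcal G')$. So no directed path of $\mathcal G'$ joins them. Together with Lemma A.4(c), this shows that all directed paths of $\mathcal G'$ between observed nodes increase the numbering.

The outside parents are therefore exactly the latent parents. In $\mathcal G'$, the unconfounded nodes have none and the lone nodes have at least one. If $|C_h|\ge2$, all nodes of $C_h$ have the same single latent parent, which we call $g_h$.

Let $\Lambda_h$ be the set of latent nodes of $\mathcal G'$ that reach $C_h$ by a directed path with latent interior. Each of them reaches every node of $C_h$ in this way. Call distinct $h,h'$ *linked* if $\Lambda_h\cap\Lambda_{h'}\ne\emptyset$. Steps 2–4 show that no pair is linked.

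**Step 2: if $h,h'$ are linked, one of $C_h,C_{h'}$ wholly precedes the other.** Otherwise, after exchanging names if necessary, there are $i<k<l$ with $i,l\in C_h$ and $k\in C_{h'}$. Since lone nodes come first, $k$ is not lone.

Keep all edges between latent nodes, together with $g_h\to i$, $g_h\to l$ and $g_{h'}\to k$, with weights $x,y,z$, respectively. Let $\alpha,\beta$ be the variances of $X_{g_h},X_{g_{h'}}$, and let $\gamma$ be their covariance. These are positive constants. Let $v(x,z)$ be the residual variance of $X_{g_h}$ given $X_i,X_k$. Then

$$\omega_i=\alpha x^2,\qquad \omega_l=(1+\alpha x^2)\,y^2\,v(x,z).$$

By Lemma A.4(a), $\alpha(1+\alpha x^2)v(x,z)$ is a square. It lies in the ring $\mathcal R$ of the remaining variables, so it is still a square at $x=0$. But

$$v(0,z)=\alpha-\frac{\gamma^2z^2}{1+\beta z^2}$$

has simple poles at the complex roots of $1+\beta z^2$. This is a contradiction.

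**Step 3: a separated comparison graph.** Define $\mathcal G''$ as follows. It has the edges of $\mathcal G'$ between observed nodes, and a latent node $h$ with children $C_h$ for each latent node of $\mathcal G$. It has the edge $a\to h$ whenever the observed node $a$ has a child in $\Lambda_h$. The relation $\Rightarrow$ is the same in $\mathcal G'$ and $\mathcal G''$. So $\mathcal G''$ is acyclic by Step 1, and it is separated.

Among linked pairs with $C_h$ before $C_{h'}$, let $m$ be the least value of $\min C_{h'}$. Put $m=q+1$ if no pair is linked. By Step 2, no two latent nodes that both have children below $m$ are linked.

In $\mathcal G'$, the latent parents contribute to $X_k$, for $k\in C_h$, a multiple of one variable $\sum_av_aX_a+Y_h$. Here $a$ ranges over the parents of $h$ in $\mathcal G''$, and $Y_h$ is a combination of the noise variables of $\Lambda_h$. If $|C_h|\ge2$, this variable is $X_{g_h}$, and $Y_h$ has variance at least $1$. If $|C_h|=1$, the sum over $a$ is empty.

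The variables $Y_h$ of unlinked nodes are uncorrelated. Scale each to unit variance, using a zero loading if $Y_h=0$. This shows that the leading $(m-1)\times(m-1)$ block of any matrix in $\mathcal M(\mathcal G')$ is the leading block of a matrix in $\mathcal M(\mathcal G'')$.

Let $\mathcal G_{<m}$ and $\mathcal G''_{<m}$ be obtained by deleting the observed nodes from $m$ on, and then the childless latent nodes. Their models consist of the leading blocks of the original models. Since $\mathcal G'$ is equivalent to $\mathcal G$, we obtain $\mathcal I(\mathcal G''_{<m})\subseteq\mathcal I(\mathcal G_{<m})$. Lemma A.2(a) and the common ordering give

$$a\Rightarrow i\text{ in }\mathcal G\text{ and } i<m\quad\text{imply}\quad a\Rightarrow i\text{ in }\mathcal G'. \tag{10}$$

**Step 4: no pair is linked.** Otherwise let $h,h'$ be a pair attaining $m$, and fix $k\in C_{h'}$. We show that $a\Rightarrow k$ in $\mathcal G$ for every $a\in\mathrm{Mb}(h)$.

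First let $i\in C_h$. In $\mathcal G'$, keep the edges between latent nodes and the edges from latent nodes into $k$. Also keep the edges from latent nodes into $i$, with weight $x>0$. Then $\Sigma_{ik}>0$, and all nodes other than $i,k$ are idle. Since $i$ and $k$ are not siblings, $\Omega(w)_{ik}=0$. Lemma A.1 forces $B_{ik}\ne0$, so $i\Rightarrow k$ in $\mathcal G$.

Next let $a\in\mathrm{Mb}(h)\setminus C_h$, and choose $i\in C_h$ with $a\Rightarrow i$ in $\mathcal G$. By (10), the same relation holds in $\mathcal G'$. Add the first edge of a witnessing path, with weight $1$, to the edges kept above.

Now only $a<i<k$ can fail to be idle. Neither $a$ nor $i$ is a sibling of $k$, so column $k$ of $L(w)$ is that of the identity. By (5), $B_{ak}$ is the coefficient of $X_a$ in the regression of $X_k$ on $X_a,X_i$. It is nonzero exactly when

$$\Delta=\Sigma_{ak}\Sigma_{ii}-\Sigma_{ai}\Sigma_{ik}\ne0.$$

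If the added edge is $a\to i$, then $\Sigma_{ak}=0$ and $\Delta<0$. If it enters a latent node, then

$$\Sigma_{ak}=\kappa_0,\qquad\Sigma_{ii}=1+\kappa_1x^2,\qquad\Sigma_{ai}=\kappa_2x,\qquad\Sigma_{ik}=\kappa_3x,$$

where the $\kappa_r$ are constants and $\kappa_2,\kappa_3>0$. So $\Delta=\kappa_0+(\kappa_0\kappa_1-\kappa_2\kappa_3)x^2$ is not the zero polynomial. In either case Lemma A.1 gives $a\Rightarrow k$ in $\mathcal G$.

As $k\in C_{h'}$ was arbitrary, (9) gives $\mathrm{Mb}(h)\subseteq\mathrm{Pa}(h')$. This contradicts R3.

**Step 5: counting edges.** Now $m=q+1$, so $\mathcal M(\mathcal G')\subseteq\mathcal M(\mathcal G'')$. Map the edge set $E''$ of $\mathcal G''$ into $E'$ as follows:

- an edge between observed nodes goes to itself;
- $h\to k$ goes to an edge from a latent node into $k$;
- $a\to h$ goes to an edge from $a$ into $\Lambda_h$.

The sets $\Lambda_h$ are disjoint, so this map is injective. Therefore

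$$|E|=\dim\mathcal G'\le\dim\mathcal G''\le|E''|\le|E'|\le|E|,$$

and the map is onto. Hence $\mathcal G'$ has no edge between latent nodes, each $\Lambda_h$ is a single node, and there are no other latent nodes. That is, $\mathcal G'=\mathcal G''$.

Both $\mathcal G$ and $\mathcal G'$ are now separated, with the same sets $C_h$ and a common ordering. Lemma A.2(a), used in both directions, shows that they have the same relation $\Rightarrow$. In particular, they have the same edges into unconfounded nodes.

Fix $a$ and $h$. If $a\to h$ is absent from $\mathcal G$, then by (9) it is absent from $\mathcal G'$, and the edges from $a$ into $C_h$ agree. If it is present in $\mathcal G$, then R1 and Lemma A.2(b) show that every edge of $\mathcal G'$ from $a$ into $C_h$ belongs to $\mathcal G$. Thus $E'\subseteq E$. The two sets have the same size, so $\mathcal G'=\mathcal G$. ∎

**Proof of Corollary 2.2.** Every observed $a$ lies in $C_h$, and neither $h$ nor $a$ is a child of $a$. So R1 holds, and R3 is vacuous. A cut is a partition of the stated kind. Conversely, given such a partition, acyclicity puts every observed parent of a node of $A$ in $A$. Since $h$ has no parents, the partition is a cut. ∎

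### A.5 Proof of Theorem 2.3

Necessity is unchanged. For sufficiency, scale the true variance to $1$, and let $u,u'$ be unconfounded nodes. Consider the cone $\{s\Sigma:s>0,\ \Sigma\in\mathcal M(\mathcal G)\}$. Its ideal is prime. Its dimension is $|E|+1$, because $s$ is the pivot at $u$.

Let $|E'|\le|E|$, and suppose that $\Sigma_{\mathcal G}(W)$ lies in the closure of the cone of $\mathcal G'$ for a set of $W$ of positive measure. Then so do all positive multiples of these matrices. The dimension argument of Step 1 shows that the two cones have the same ideal. Hence $d_u=d_{u'}$ on $\mathcal M(\mathcal G')$.

It follows that $Q_u=Q_{u'}$. Positive terms of these two forms would belong to different edges, so neither node has an outside parent in $\mathcal G'$.

Suppose some directed path of $\mathcal G'$ starts at $u$ or $u'$ and ends at an observed node preceding its start. Take a shortest one, say from $u$, and keep only this path. Then $d_u<1$ by Lemma A.3(c). By minimality, $u'$ has no earlier descendant along the path. Lemma A.3(b), applied to the path, gives $d_{u'}=1$, a contradiction.

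So there is no such path, and $d_u=1$ on $\mathcal M(\mathcal G')$. If $s_n\Sigma_n\to\Sigma_{\mathcal G}(W)$ with $\Sigma_n\in\mathcal M(\mathcal G')$, the pivots at $u$ give $s_n\to1$. Thus $\Sigma_{\mathcal G}(W)$ lies in the closure of $\mathcal M(\mathcal G')$, and Theorem 2.1 gives $\mathcal G'=\mathcal G$. ∎

### A.6 Proof of Theorem 3.1

**(a) implies (b).** Suppose $k$ is confounded in one graph. Keeping only the edge from its latent parent gives $d_k=2$ in every ordering. So $k$ is confounded in the other graph as well, and Lemma A.4 applies in both directions.

In a reduced graph, the blocks are the sets $C_h$. By Lemma A.4(b), siblings in either graph are siblings in the other. So the sets $C_h$ agree.

By Lemma A.2(a), the relation $\Rightarrow$ joins the same unordered pairs in both graphs. Suppose $a\Rightarrow k$ in $\mathcal G$ and $k\Rightarrow a$ in $\mathcal G'$. Then $k$ is lone by Lemma A.4(c), and $a$ is lone by symmetry. Hence $\Rightarrow$ is the same in both graphs, apart from directions between lone nodes.

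Suppose $a\to h$ in $\mathcal G$. The set $J=C_h\setminus\mathrm{Ch}(a)$ has at least two elements. By Lemma A.2(b), $a$ has no child in $J$ in $\mathcal G'$. Since $a\Rightarrow k$ in $\mathcal G'$ for $k\in J$, the edge $a\to h$ is in $\mathcal G'$. By symmetry, the parents of $h$ and their sets $J$ agree in the two graphs. All remaining edges between observed nodes are read directly from $\Rightarrow$. This proves (b) except for the v-structures.

Let $a\to j\leftarrow b$ be a v-structure of $\mathcal G^\circ$ that is absent from $\mathcal G'^\circ$, say with $j\to b$ in $\mathcal G'$. Then $j$ and $b$ are lone, and $a$ is observed.

The relation $a\Rightarrow b$ fails in $\mathcal G$, because $b$ is lone and not adjacent to $a$. The relation $b\Rightarrow a$ would require $b\to h\to a$ with $a$ not lone. Then $b\to h\to a\to j\to b$ would be a cycle in $\mathcal G'$. So this relation fails too.

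In $\mathcal G'$, keep $j\to b$ and the edge between $a$ and $j$. This gives $\Sigma_{ab}=1$, with all nodes other than $a,j,b$ idle. In Lemma A.1 for $\mathcal G$, columns $a$ and $b$ of $B$ vanish. Thus $\Sigma_{ab}=\Omega(w)_{ab}=0$, a contradiction. By symmetry, the v-structures agree.

**(b) implies (c).** We use Chickering (1995, Theorem 2): if two DAGs have the same skeleton and v-structures, one can be turned into the other by reversing exactly the edges on which they disagree, one at a time, so that every intermediate graph is a DAG and each edge $i\to k$ satisfies $\mathrm{Pa}(k)=\mathrm{Pa}(i)\cup\{i\}$ when it is reversed. For $\mathcal G^\circ$ and $\mathcal G'^\circ$, these reversals are moves M3.

**(c) implies (a).** Enlarge $\mathcal M(\mathcal G)$ to the model of $\mathcal G^\circ$ in which the lone nodes have arbitrary positive noise variances. The original model is the part where these variances are at least $1$, so the ideal is unchanged.

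Let $i\to k$ be as in M3. In the enlarged model, $(X_i,X_k)$ is an arbitrary linear function of the common parents, plus a noise pair with an arbitrary positive definite covariance matrix. This description is symmetric in $i$ and $k$. So M3 preserves the enlarged model, through a continuous change of parameters, and (a) follows.

Finally, take a matrix in the common enlarged model and multiply all lone variables by a large constant. Their noise variances then exceed $1$ in both parametrizations. By continuity, this persists on an open set of weights of $\mathcal G$. ∎
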